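\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathsf W_p}
\newcommand{\Pn}{P^{\mathrm{in}}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\Mk}{\mathcal M_k}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Hk-means: Deterministic Clustering of Relational Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The data matrix defined by a join can be exponentially larger than the database
it comes from. The Rk-means algorithm of Curtin et al.\ clusters such a matrix
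without building it. Its approximation guarantee is $9$ even with exact
subroutines, and its grid coreset can be exponentially large in the number of
features. Later algorithms either keep an exponential dependence on the number
of features, or use randomness and lose a large constant factor. This paper
presents Hk-means, or herded $k$-means, a deterministic algorithm that loses
only a factor $1+\eps$. For every fixed $\eps>0$, its running time on an acyclic
join is near-linear in the size of the database and polynomial in both $k$ and
the size of the query. It selects $k^{O_\eps(1)}$ weighted rows that preserve
the cost of every set of $k$ centroids, also when the cluster masses are
prescribed. The same holds for $k$-median. The main step is to show that
clustering costs are controlled by a translation-invariant kernel norm, which
can be kept small by greedy choices along the join tree.
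\end{abstract}

\maketitle

\section{Introduction}

Data to be clustered is often spread over the tables of a relational database.
The points are then the rows of a join, and listing them may cost far more than
reading the tables. Curtin, Moseley, Ngo, Nguyen, Olteanu and Schleich~\cite{rk}
showed that $k$-means can be approximated without this listing. Their
deterministic algorithm, Rk-means, clusters each of the $d$ features separately,
weights the product grid of the resulting centroids, and clusters the grid. If
the two stages use solvers with ratios $\alpha$ and $\gamma$, their main theorem
gives the ratio $(\sqrt\alpha+\sqrt\gamma+\sqrt{\alpha\gamma})^2$, which is at
least $9$.

The grid can have $k^d$ points, and its growth is visible on real data. For the
retail database in~\cite{rk}, which has $39$ attributes, the grid for $k=50$ has
about $74$ million points and the data matrix has $84$ million rows. Subsequent
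work, summarized in Table~\ref{tab}, has reached the ratio $(1+\eps)\gamma$ in
time exponential in $d$, and has reached polynomial time with randomization and
a ratio in the hundreds.

\begin{table}[h]
\begin{tabular}{llcl}
\toprule
 & Ratio & Deterministic & Dependence on $d$\\
\midrule
Rk-means \cite{rk}, with $\alpha=1$ & $(1+2\sqrt\gamma)^2$ & yes & $k^d$\\
Moseley et al.\ \cite{mpsw} & $320+644(1+\eps)\gamma$ & no & polynomial\\
Esmailpour and Sintos \cite{es24} & $(1+\eps)\gamma$ & yes & $k^{2d+2}$\\
Esmailpour and Sintos \cite{es24}; see also \cite{es26} & $(1+\eps)\gamma$ & no & exponential\\
Hk-means & $(1+\eps)\gamma$ & yes & polynomial\\
\bottomrule
\end{tabular}
\smallskip
\caption{Relational $k$-means for fixed $\eps$, given a $\gamma$-approximate
solver for explicit weighted points. The second ratio is quoted
from~\cite{es24}.}
\label{tab}
\end{table}

Our aim is to obtain the ratio $(1+\eps)\gamma$, polynomial time and determinism
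together. Given an acyclic join query of size $q$ over tables of at most $N$
tuples, our algorithm, Hk-means, computes a $(1\pm\eps)$-coreset of
\[
 (k/\eps)^{O(\eps^{-2}\log(1/\eps))}\ \text{ rows in time }\
 N\cdot(q\log N)^{O(1)}\cdot(k/\eps)^{O(\eps^{-2}\log(1/\eps))},
\]
and calls the solver once on it (Theorems~\ref{thm:approx} and~\ref{thm:time}).
All hidden constants are absolute. Thus the factor $9$ becomes $1+\eps$, and the
coreset size depends on neither the query nor the database. The algorithm also
applies to $k$-median and to constraints on the cluster masses, and it handles
categorical features without paying for the number of categories. To our
knowledge, a $(1+\eps)\gamma$-approximation in time polynomial in the query size
has not been published even with randomization. Nor do we know of an earlier
deterministic polynomial-time algorithm with any constant ratio. One now follows
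by using a deterministic solver such as~\cite{mp}.

The idea is to replace the coreset property, which quantifies over all sets of
centroids, by a single inequality in a kernel norm. The kernel is the
probability that two points fall in the same cell of a random grid after a
random projection. It has an explicit formula, so the randomness appears only in
the analysis. Errors in this norm at most add under unions and Cartesian
products, the two operations from which an acyclic join is built.

The contribution is theoretical. Our exponents are large, we report no
experiments, and on a fixed small query the randomized algorithms
of~\cite{es24,es26} have a much better dependence on $k$.
Section~\ref{sec:limit} shows that making our coreset construction polynomial in
$1/\eps$ as well would derandomize approximate DNF counting.

\section{Background and related work}

\subsection{Background on join queries}\label{sec:joins}

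The input is a nonempty natural join of $r$ relations, each with at most
$N\ge2$ tuples. Its size $q$ is the total number of attribute occurrences. Of
the attributes, $d$ are designated as features; we have $r,d\le q$. A feature is
continuous or categorical. Categorical features are one-hot encoded, which maps
each row of the join to a point of $\R^D$. We store a point by its $d$ feature
values, so a distance takes $O(d)$ operations.

Tuples may carry positive integer multiplicities, and the multiplicity of a row
is the product over its tuples. Let $n$ be the total multiplicity of the join.
In the unweighted case $\log n\le r\log N$. Let $\Pn$ be the distribution of the
point of a row drawn in proportion to multiplicity. Every atom of $\Pn$ has mass
at least $1/n$. Arithmetic operations, square roots and comparisons have unit
cost.

We assume that the query is \emph{acyclic}: its relations form a \emph{join
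tree} in which the relations containing any given attribute are connected. The
total multiplicity and the marginal of each feature can then be computed
deterministically in time $q^{O(1)}N\log N$ by dynamic programming on the
tree~\cite{yan,faq}. A \emph{box} is a product $B=B_1\times\dots\times B_d$,
where $B_j$ is a set of values of feature $j$. The rows in $B$ are the join of
the tuples consistent with $B$, so $\Pn(B)$ is computed in the same time.

A cyclic query given with a tree decomposition of fractional hypertree width $w$
reduces to the acyclic case by materializing the bags~\cite{faq}. All our bounds
then hold with $N^w$ in place of $N$.

\subsection{Coresets for clustering}

For explicit point sets, the deterministic coresets of~\cite{hm,hk} have size
exponential in the dimension. Random sampling gives polynomial size~\cite{chen},
also under capacity constraints~\cite{uniform,dual}. Feldman, Schmidt and
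Sohler~\cite{fss} obtain $k^{O(\eps^{-2}\log(1/\eps))}$ points and an additive
offset for $k$-means by recursive clustering. Cohen-Addad, Saulpic and
Schwiegelshohn~\cite{css} extend this approach to other powers of the distance,
and construct coresets of size $(k/\eps)^{O(1)}$ deterministically in time
exponential in $k$.

These recursive constructions split the input by nearest centroid. On a join,
even approximating the size of such a part is NP-hard~\cite{mpsw}, so relational
algorithms work with boxes. Moseley et al.~\cite{mpsw} use a laminar family of
boxes and rejection sampling to simulate $k$-means++. Chen et al.~\cite{cyhd}
merge summaries of the tables along a tree, with an additive error that depends
on the diameter. Esmailpour and Sintos~\cite{es24} place exponential grids
around approximate centroids. Their later randomized algorithm~\cite{es26}
runs in time $\tilde O(kN)$; it is stated for centroids restricted to rows, with
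ratio $(4+\eps)\gamma$. Both of their papers treat $d$ as a constant.

\subsection{Other related work}

Our construction uses several known tools. The kernel is a multiscale version of
the collision probability of the hash functions of Datar et al.~\cite{lsh}; see
also the random binning of~\cite{rr}. Greedy approximation in a kernel norm is
known as herding~\cite{herding}, and we apply it in the merge-and-reduce
pattern, as used for clustering in~\cite{hm}. Shifted grids were used to bound
transport costs in~\cite{it}. That $O(\eps^{-2}\log(k/\eps))$ random dimensions
preserve clustering costs was shown in~\cite{mmr}; we need only a simpler
statement about one fixed solution. Kernel norms have been related to
Wasserstein distances for restricted classes of measures in~\cite{vg}, and
herding has been compared with Wasserstein coresets in~\cite{cgs}.

Our box decomposition starts from the per-feature step of~\cite{rk} and refines
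only heavy cells, as in~\cite{fs}. The final size reduction adapts the rings and
two-point groups of Braverman et al.~\cite{uniform}. The main new ingredient is
Proposition~\ref{prop:kernel}, a criterion for preserving clustering costs that
holds for arbitrary measures in any dimension and composes along a join.

\section{Hk-means, kernels and optimal transport}

Fix $p\in\{1,2\}$; these are the $k$-median and $k$-means objectives. Distances
are Euclidean. All measures have finite support, and are probability measures
unless called signed. The Wasserstein distance $\W(\mu,M)$ is the minimum of
$(\E\norm{x-c}^p)^{1/p}$ over all couplings $(x,c)$ of $\mu$ and $M$. Let $\Mk$
be the set of measures on $\R^D$ with at most $k$ atoms. As in~\cite{rk}, we
view clustering as a transport problem:
\[
 L(\mu,C):=\E_{x\sim\mu}\dist(x,C)^p=\min_{\supp M\subseteq C}\W^p(\mu,M),
 \qquad
 \opt(\mu):=\min_{M\in\Mk}\W^p(\mu,M).
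\]

\begin{defn}
A measure $Q$ is an \emph{$\eps$-coreset} of $\mu$ if
$|\W^p(Q,M)-\W^p(\mu,M)|\le\eps\,\W^p(\mu,M)$ for all $M\in\Mk$.
\end{defn}

Minimizing over the masses of $M$ shows that such a $Q$ preserves $L(\mu,C)$ up
to a factor $1\pm\eps$ whenever $|C|\le k$, which is the usual coreset property.

Throughout, $0<\eps\le1/2$ and
\begin{equation}\label{eq:par}
 \theta=\frac{\eps}{120},\qquad
 t=\min\Bigl\{D,\Bigl\lceil\frac{32}{\theta^2}\ln\frac{200k}{\theta}\Bigr\rceil\Bigr\},\qquad
 \kappa=4k(1+\lceil\log_2n\rceil),\qquad
 \Gamma=20d^3\kappa^4 .
\end{equation}
Our bounds are expressed through
\[
 \Lambda:=\eps^{-t}\le\min\bigl\{\eps^{-D},\ (k/\eps)^{O(\eps^{-2}\log(1/\eps))}\bigr\}.
\]
Algorithm~\ref{alg} gives the outline of Hk-means. This section defines
summaries and analyzes the approximation. Section~\ref{sec:rel} carries out
Steps~1 and~2 on the database.

\begin{algorithm}[h]
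\caption{Hk-means}\label{alg}
\begin{algorithmic}[1]
\STATE Partition the rows into at most $kd\kappa$ boxes $B$ of positive mass,
with diameters $\Delta_B$, such that
$\sum_B\Pn(B)\Delta_B^p\le\Gamma\,\opt(\Pn)$.
\STATE For each box $B$, compute a $(\Delta_B,\theta/(10\Gamma))$-summary $Q_B$
of $\Pn$ conditioned on $B$.
\STATE Shrink $Q'=\sum_B\Pn(B)Q_B$ to a measure $Q$ by
Proposition~\ref{prop:shrink}.
\STATE Run a weighted clustering algorithm with ratio $\gamma$ on $Q$.
\end{algorithmic}
\end{algorithm}

\subsection*{The kernel}

If $t=D$, let $\Pi$ be the identity. Otherwise let $\Pi$ be a $t\times D$ matrix
of independent $\mathcal N(0,1/t)$ entries. In both cases
$\E\norm{\Pi z}^4\le3\norm z^4$ for all $z$. Given $\Delta>0$ and
$0<\eta\le1/2$, put
\[
 h=\lceil\log_2(3/\eta^2)\rceil,\qquad
 \ell_i=2^{-i}\cdot3\Delta/\eta\quad(0\le i\le h),
\]
so that $\ell_h\le\eta\Delta$. Let $\mathcal G_0$ be a uniformly shifted grid of
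half-open cubes of side $\ell_0/\sqrt t$ in $\R^t$, independent of $\Pi$. Obtain
$\mathcal G_{i+1}$ by splitting every cell of $\mathcal G_i$ into $2^t$ equal
cubes. The cells of $\mathcal G_i$ have diameter $\ell_i$. Define
\[
 K(x,y)=\frac1{h+1}\sum_{i=0}^h
 \Pr[\,\Pi x\text{ and }\Pi y\text{ lie in the same cell of }\mathcal G_i\,].
\]
For signed measures write
$\langle\sigma,\sigma'\rangle_K=\sum_{x,y}\sigma(x)\sigma'(y)K(x,y)$. Then
\begin{equation}\label{eq:norm}
 \norm\sigma_K^2:=\langle\sigma,\sigma\rangle_K
 =\frac1{h+1}\,\E\sum_{i=0}^h\sum_{b\in\mathcal G_i}\sigma(\Pi^{-1}b)^2,
\end{equation}
so the form is positive semidefinite. Every Dirac measure has
$\norm{\delta_x}_K=1$.

Given $\Pi$, the collision probability at level $i$ is
$\prod_{a=1}^t(1-\sqrt t\,|(\Pi(x-y))_a|/\ell_i)_+$. In the Gaussian case its
expectation is $\psi(\norm{x-y}/\ell_i)^t$, where
\[
 \psi(v)=\sqrt{2/\pi}\int_0^\infty(1-vg)_+\,e^{-g^2/2}\,dg .
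\]
In either case $K(x,y)$ depends only on $x-y$. The integrand is nonincreasing in
$g$ and at most $e^{-g^2/2}$, so a Riemann sum of mesh $\xi$ on $[0,1/\xi]$
gives $\psi$ within $O(\xi)$. Hence $K$ can be evaluated deterministically to
additive error $\xi$ in time $(dht/\xi)^{O(1)}$.

\begin{defn}
Let $F=(h+1)(k+1)(18/\theta)^t$ and $\tau=\eta^4/\sqrt{10(h+1)F}$. Suppose that
$\diam(\supp\mu)\le\Delta$. A measure $\nu$ is a \emph{$(\Delta,\eta)$-summary}
of $\mu$ if $\supp\nu\subseteq\supp\mu$ and $\norm{\mu-\nu}_K\le\tau$. For
$\Delta=0$, the summary is $\mu$ itself.
\end{defn}

Note that
\begin{equation}\label{eq:tau}
 \tau^{-2}\le k\,(\Lambda/\eta)^{O(1)} .
\end{equation}
It matters that the exponent of $1/\eta$ does not grow with $t$, because Step~2
takes $\eta$ polynomially small. Summaries of explicit measures are found by
herding.

\begin{lmm}\label{lem:herd}
Given a measure $\mu$ with $m$ atoms and an integer $s\ge1$, one can compute
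deterministically, in time $(msdht)^{O(1)}$, a measure $\nu$ on at most $s$ of
these atoms with $\norm{\mu-\nu}_K\le\sqrt{2/s}$.
\end{lmm}
\begin{proof}
We choose atoms $x_1,\dots,x_s$ in turn, with repetitions allowed. Let
$S_i=\sum_{a\le i}(\delta_{x_a}-\mu)$. For $x\sim\mu$ the signed measure
$\delta_x-\mu$ has mean zero, so
\[
 \E\norm{S_i+\delta_x-\mu}_K^2=\norm{S_i}_K^2+1-\norm\mu_K^2\le\norm{S_i}_K^2+1 .
\]
Up to a term independent of $x$, the quantity $\norm{S_i+\delta_x-\mu}_K^2$
equals $2\sum_{a\le i}K(x_a,x)-2(i+1)\sum_y\mu(y)K(y,x)$. For $i<s$, evaluating
$K$ within $1/(8s)$ gives this expression within $1/2$. We take an atom with the
smallest computed value as $x_{i+1}$, and obtain
$\norm{S_{i+1}}_K^2\le\norm{S_i}_K^2+2$. Finally
$\nu=\frac1s\sum_a\delta_{x_a}$ satisfies $\nu-\mu=S_s/s$.
\end{proof}

\subsection*{Approximation analysis}

We write $\Pi\mu$ for the image of $\mu$ under $\Pi$.

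\begin{lmm}\label{lem:proj}
Fix a measure $\mu$ and $M\in\Mk$. With probability at least $9/10$,
\[
 |\W(\Pi\mu,\Pi M)-\W(\mu,M)|\le2\theta\,\W(\mu,M).
\]
\end{lmm}
\begin{proof}
We may assume that $\Pi$ is Gaussian. Call a vector $z$ \emph{distorted} if
$|\norm{\Pi z}-\norm z|>\theta\norm z$. By the tail bound
$\Pr[|\chi_t^2/t-1|\ge\theta]\le2e^{-t\theta^2/8}$
\cite[Example~2.11]{wain}, this has probability at most $2(\theta/(200k))^4$.
Let $C=\supp M$, and call $x$ \emph{bad} if $x-c$ is distorted for some
$c\in C$. A fixed $x$ is bad with probability at most $\beta:=(\theta/100)^4$.

Let $c_x$ be a point of $C$ nearest to $x$. Put
$f(x)=\norm{x-c_x}+\norm{\Pi(x-c_x)}$ if $x$ is bad, and $f(x)=0$ otherwise. By
Cauchy--Schwarz and the fourth moment bound,
\[
 \E_\Pi f(x)^2\le2(\beta+\sqrt{3\beta})\dist(x,C)^2\le(\theta/40)^2\dist(x,C)^2 .
\]
By Jensen's inequality, $\E_\Pi\E_{x\sim\mu}f(x)^p\le(\theta/40)^pL(\mu,C)$.
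Since $L(\mu,C)\le\W^p(\mu,M)$, Markov's inequality gives
$\norm f_{L^p(\mu)}\le\frac\theta2\W(\mu,M)$ with probability at least $19/20$.
Also, with probability at least $19/20$, no difference of two points of $C$ is
distorted. Assume both events. Then, for all $x$ and all $c\in C$,
\begin{equation}\label{eq:pointwise}
 \bigl|\norm{\Pi(x-c)}-\norm{x-c}\bigr|\le\theta\norm{x-c}+2f(x).
\end{equation}
This is clear if $x$ is not bad. If $x$ is bad, replacing $x$ by $c_x$ changes
the left side by at most $f(x)$, after which it is at most
$\theta\norm{c_x-c}\le\theta\norm{x-c}+f(x)$.

By \eqref{eq:pointwise} and Minkowski's inequality, under every coupling $(x,c)$
of $\mu$ and $M$ the $L^p$ norm of $\norm{\Pi(x-c)}$ is within a factor
$1\pm2\theta$ of that of $\norm{x-c}$. Every coupling of $\Pi\mu$ and $\Pi M$ is
the image of such a coupling, so the claim follows by taking minima.
\end{proof}

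\begin{prop}\label{prop:kernel}
Let $\nu$ be a $(\Delta,\eta)$-summary of $\mu$. For every $M\in\Mk$,
\[
 \W(\nu,M)\le(1+6\theta)\W(\mu,M)+10\eta\Delta,
\]
and the same holds with $\mu$ and $\nu$ exchanged.
\end{prop}
\begin{proof}
Assume $\Delta>0$, and fix $M$ and a point $x_0\in\supp\mu$. We use only that
$\norm{\mu-\nu}_K\le\tau$ and that both supports lie within distance $\Delta$ of
$x_0$. These conditions are symmetric, so one inequality suffices.

Write $\mu',\nu',M'$ for the images under $\Pi$. By Lemma~\ref{lem:proj},
Markov's inequality and \eqref{eq:norm}, each of the following holds with
probability at least $9/10$:
\begin{itemize}
\item[(a)] $\W(\mu',M')\le(1+2\theta)\W(\mu,M)$;
\item[(b)] $\W(\nu',M')\ge(1-2\theta)\W(\nu,M)$;
\item[(c)] $\E_{x\sim\mu'}\norm{x-\Pi x_0}^4+\E_{y\sim\nu'}\norm{y-\Pi x_0}^4
 \le60\Delta^4\le(3\Delta)^4$;
\item[(d)] $\sum_i\sum_{b\in\mathcal G_i}(\mu'(b)-\nu'(b))^2\le10(h+1)\tau^2=\eta^8/F$.
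\end{itemize}
Fix a projection and a grid shift for which all four hold.

\emph{A partition adapted to $M$.} Let $A=\supp M'\cup\{\Pi x_0\}$. Call a cell
of $\mathcal G_i$ \emph{near} if its distance from $A$ is less than
$\ell_i/\theta$. Such a cell lies in a ball of radius $2\ell_i/\theta$ around a
point of $A$, and has volume $(\ell_i/\sqrt t)^t$. The unit ball of $\R^t$ has
volume at most $(2\pi e/t)^{t/2}$. Hence each level has at most
\[
 (k+1)\bigl(2\sqrt{2\pi e}/\theta\bigr)^t\le(k+1)(9/\theta)^t
\]
near cells. Start with the near cells of $\mathcal G_0$, and repeatedly replace
any near cell of level less than $h$ by its $2^t$ children. Call the resulting
cells \emph{leaves}. They are disjoint, there are at most $F$ of them, and they
cover the ball of radius $\ell_0$ around $\Pi x_0$. A leaf either has level $h$
or is not near, so every leaf $b$ satisfies
\begin{equation}\label{eq:leaf}
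 \diam b\le\theta\dist(b,A)+\eta\Delta .
\end{equation}

\emph{A coupling of $\mu'$ and $\nu'$.} By (c), the mass of $\mu'$ outside the
leaves is at most $(3\Delta/\ell_0)^4=\eta^4$. By (d) and Cauchy--Schwarz, the
sum of $|\mu'(b)-\nu'(b)|$ over the leaves is at most $\eta^4$. Match mass
$\min\{\mu'(b),\nu'(b)\}$ within each leaf $b$, and match the remainder
arbitrarily. This gives a coupling $(x,y)$ of $\mu'$ and $\nu'$ in which $x$ and
$y$ share a leaf outside an event $Z$ of probability at most $2\eta^4$. By (c),
$\norm{x-y}$ has $L^4$ norm at most $6\Delta$. By Cauchy--Schwarz,
$\mathbf 1_Z\norm{x-y}$ then has $L^2$ norm at most
$(2\eta^4)^{1/4}\cdot6\Delta\le8\eta\Delta$.

Glue this coupling along $x$ to an optimal coupling $(x,c)$ of $\mu'$ and $M'$.
Since $c\in A$, \eqref{eq:leaf} gives
\[
 \norm{y-c}\le(1+\theta)\norm{x-c}+\eta\Delta+\mathbf 1_Z\norm{x-y}.
\]
Taking $L^p$ norms, $\W(\nu',M')\le(1+\theta)\W(\mu',M')+9\eta\Delta$. By (a)
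and (b),
\[
 \W(\nu,M)\le\frac{(1+\theta)(1+2\theta)}{1-2\theta}\W(\mu,M)
 +\frac{9\eta\Delta}{1-2\theta},
\]
which implies the claim because $\theta\le1/20$.
\end{proof}

The next lemma turns additive errors on parts into a relative error on the
whole.

\begin{lmm}\label{lem:mix}
Let $\mu=\sum_iw_i\mu_i$ and $\nu=\sum_iw_i\nu_i$ be mixtures, let $|C|\le k$,
and let $e_i\ge0$ satisfy $\sum_iw_ie_i^p\le\theta^p\opt(\mu)$. Suppose that for
every $i$ and every measure $M$ on $C$,
\[
 \W(\nu_i,M)\le(1+6\theta)\W(\mu_i,M)+e_i,
\]
and likewise with $\mu_i$ and $\nu_i$ exchanged. Then
$|\W(\nu,M)-\W(\mu,M)|\le7\theta\,\W(\mu,M)$ for every measure $M$ on $C$.
\end{lmm}
\begin{proof}
For any mixture, $\W^p(\mu,M)$ is the minimum of $\sum_iw_i\W^p(\mu_i,M_i)$ over
all decompositions $M=\sum_iw_iM_i$. Take an optimal decomposition for $\mu$ and
use it for $\nu$. Minkowski's inequality and $\opt(\mu)\le\W^p(\mu,M)$ give
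$\W(\nu,M)\le(1+6\theta)\W(\mu,M)+\theta\W(\mu,M)$. Starting from an optimal
decomposition for $\nu$ gives
$\W(\mu,M)\le(1+6\theta)\W(\nu,M)+\theta\W(\mu,M)$. It remains to note that
$(1-\theta)/(1+6\theta)\ge1-7\theta$.
\end{proof}

\subsection*{Shrinking the coreset}

The size of $Q'$ will be polynomial in $q$ and $\log(nN)$. Step~3 removes this
dependence. It starts from a rough clustering, which we obtain by a variant of
the standard local search argument~\cite{arya}.

\begin{lmm}\label{lem:anchor}
Given a measure $\mu$ with $m$ atoms, one can find deterministically, in time
$(mkd)^{O(1)}$, a set $A$ of at most $9k$ atoms with
$L(\mu,A)\le16\,\opt(\mu)$.
\end{lmm}
\begin{proof}
Assume $m>9k$. Moving each optimal centroid to its nearest atom gives a set $C$
of at most $k$ atoms with cost $U\le4\opt(\mu)$. Consider a set $A$ of at least
$9k$ atoms with cost $V$. For each $c\in C$, mark a point of $A$ nearest to $c$.
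Every $x$ is within $2\dist(x,C)+\dist(x,A)$ of a marked point. At least $8k$
points of $A$ are unmarked and their clusters are disjoint, so one of them can
be deleted at an extra cost of at most $(8U+2V)/(8k)$.

Start with all atoms, and make cheapest deletions until $9k$ remain. Each
deletion at most doubles $V+4U$, so we end with $V\le2^m\cdot4U$. Now make the
best single swap $4km$ times, doing nothing when no swap helps. If $V>4U$, some
deletion leads to a cost $V'$ with $V\le V'\le(1+\frac1{2k})V$. Adding the best
point of $C$ then saves at least $(V'-U)/k\ge3V'/(4k)$. So while $V>4U$, each
swap multiplies the cost by at most $1-\frac1{4k}$, and the final cost is at
most $4U$.
\end{proof}

\begin{prop}\label{prop:shrink}
Given a measure $\mu$ with $m$ atoms, one can compute deterministically, in time
$(mkd\Lambda)^{O(1)}$, a measure $\nu$ on at most $k^3\Lambda^{O(1)}$ of these
atoms such that $|\W(\nu,M)-\W(\mu,M)|\le7\theta\,\W(\mu,M)$ for all $M\in\Mk$.
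\end{prop}
\begin{proof}
Take $A$ from Lemma~\ref{lem:anchor} and let $V=L(\mu,A)$. If $V=0$, return
$\mu$. Otherwise put $\lambda=\theta^3/(48k)^2$ and $\eta=\theta^2/1280$.

Keep the atoms in $A$ unchanged, and assign each other atom to a nearest point
$a\in A$. Divide the atoms assigned to $a$ into \emph{rings}: if $\varrho$ is
the smallest distance from $a$ among those remaining, the next ring consists of
those at distance in $[\varrho,2\varrho)$. The \emph{cost} of a set $S$ of atoms
assigned to $a$ is $\sum_{x\in S}\mu(x)\norm{x-a}^p$. A ring is \emph{heavy} if
its cost exceeds $\lambda V$. For each $a$, pack the other rings into
\emph{bundles}, closing a bundle as soon as its cost reaches $\lambda V$. There
are at most $1/\lambda$ heavy rings and at most $9k+1/\lambda$ bundles, and each
bundle costs at most $2\lambda V$.

Replace the conditional measure on each heavy ring by a
$(4\varrho,\eta)$-summary with at most $\lceil2\tau^{-2}\rceil$ atoms, using
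Lemma~\ref{lem:herd}. Replace each bundle by its atoms nearest to and farthest
from $a$, with nonnegative weights that preserve its mass and its cost. This
defines $\nu$, and the size and time bounds follow from \eqref{eq:tau}.

Fix $C$ with $|C|\le k$. We apply Lemma~\ref{lem:mix} to the partition into
points of $A$, heavy rings and bundles. For points of $A$ take $e_i=0$. For a
heavy ring, Proposition~\ref{prop:kernel} allows $e_i=40\eta\varrho$. Heavy rings
therefore contribute at most $(40\eta)^pV\le\theta^2V/32$ to $\sum_iw_ie_i^p$.

Call a bundle of $a$ \emph{affected} if it has an atom $x$ with
$\theta\norm{c-a}<\norm{x-a}<\norm{c-a}/\theta$ for some $c\in C$. The values
$\varrho$ of successive rings at least double, so each pair $(a,c)$ accounts for
at most $2+2\log_2(1/\theta)\le1/\theta$ rings. Hence at most $9k^2/\theta$
bundles are affected. For each of them take
$e_i=\W(\mu_i,\nu_i)\le2\W(\mu_i,\delta_a)$, so that $w_ie_i^p\le8\lambda V$.
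Together they contribute at most $72k^2\lambda V/\theta=\theta^2V/32$.

For $x$ in an unaffected bundle and $c\in C$, the smaller of $\norm{x-a}$ and
$\norm{c-a}$ is at most $\theta$ times the larger. With
$H(x,c)=(\norm{x-a}^p+\norm{c-a}^p)^{1/p}$, it follows that
\[
 \frac{1-\theta}{1+\theta}\,H(x,c)\le\norm{x-c}\le(1+\theta)H(x,c).
\]
For a measure $M$ on $C$, the mean of $H^p$ is the same under all couplings of
$M$ with $\mu_i$ or with $\nu_i$, because the cost of the bundle was preserved.
So each of $\W(\mu_i,M)$ and $\W(\nu_i,M)$ is at most
$(1+\theta)^2/(1-\theta)\le1+6\theta$ times the other, and we may take $e_i=0$.

In total $\sum_iw_ie_i^p\le\theta^2V/16\le\theta^p\opt(\mu)$, as
Lemma~\ref{lem:mix} requires.
\end{proof}

\begin{thm}\label{thm:approx}
The measure $Q$ computed by Hk-means is an $(\eps/3)$-coreset of $\Pn$ supported
on at most $k^3\Lambda^{O(1)}$ rows of the join. Consequently, for any
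$\mathcal F\subseteq\Mk$, if $\hat M\in\mathcal F$ minimizes $\W^p(Q,\cdot)$
over $\mathcal F$ within a factor $\gamma$, then
\[
 \W^p(\Pn,\hat M)\le(1+\eps)\gamma\inf_{M\in\mathcal F}\W^p(\Pn,M).
\]
In particular, the centroids $C$ returned by a $\gamma$-approximate $k$-means or
$k$-median solver in Step~4 satisfy $L(\Pn,C)\le(1+\eps)\gamma\,\opt(\Pn)$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:kernel}, the boxes satisfy the hypothesis of
Lemma~\ref{lem:mix} with $e_B=\theta\Delta_B/\Gamma$, since Step~1 gives
$\sum_B\Pn(B)e_B^p\le\theta^p\opt(\Pn)$. Together with
Proposition~\ref{prop:shrink}, this shows that for every $M\in\Mk$,
\[
 (1-7\theta)^{2p}\,\W^p(\Pn,M)\le\W^p(Q,M)\le(1+7\theta)^{2p}\,\W^p(\Pn,M).
\]
Both factors lie in $[1-\eps/3,1+\eps/3]$. The second claim follows from
$(1+\eps/3)/(1-\eps/3)\le1+\eps$, and the last is the case $\mathcal F=\Mk$.
\end{proof}

Other choices of $\mathcal F$ impose capacities or lower bounds on the cluster
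masses, where the mass of a row may be split among clusters.

\section{Exploiting the relational structure}\label{sec:rel}

It remains to perform Steps~1 and~2 without listing the rows. In this section
$\opt=\opt(\Pn)$, and $C^*$ is an optimal set of centroids. Neither is known to
the algorithm.

\subsection{Continuous and categorical variables}

Let $\Pn_j$ be the marginal of feature $j$. The \emph{score} of a set $I$ of its
values is $\Pn_j(I)(\diam I)^p$, with the diameter measured after encoding.

\begin{lmm}\label{lem:groups}
Given $\Pn_j$, its support can be partitioned in time $O(N\log N)$ into at most
$\kappa$ groups, each of score at most $4\opt$. For a continuous feature, the
groups consist of consecutive values and have score at most $\opt$.
\end{lmm}
\begin{proof}
For a categorical feature, make each of the $k$ heaviest categories a group, and
put any others into one last group. Indicator vectors are $\sqrt2$ apart, so at
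most $k$ of them are at distance less than $1/\sqrt2$ from the projection of
$C^*$ on this feature. The remaining categories have total mass at most
$2^{p/2}\opt$, and the last group weighs no more than they do. Its score is thus
at most $2^p\opt$.

For a continuous feature, start with singletons. While there are more than
$\kappa$ groups, merge the two adjacent groups whose union has the smallest
score, using a heap.

To bound the scores, let $\varrho=\opt^{1/p}$. Every value has mass at least
$1/n$, so it lies within $n\varrho$ of the projection of $C^*$. Classify the
values by their nearest projected centroid, by the side of it on which they lie,
and by which of the ranges $[0,\varrho]$ and $(2^{i-1}\varrho,2^i\varrho]$,
$1\le i\le\lceil\log_2n\rceil$, contains the distance. This gives at most
$\kappa/2$ classes of consecutive values. Each class has score at most $\opt$,
since its diameter is either at most $\varrho$ or at most its distance from the
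projected centroids. More than $\kappa$ groups include $\kappa/2$ disjoint
adjacent pairs, and there are fewer than $\kappa/2$ boundaries between classes.
So the union of some pair lies inside one class, and every merge creates a group
of score at most $\opt$.
\end{proof}

\subsection{From groups to boxes}

The product of these partitions can have $\kappa^d$ cells. We avoid forming it
by refining only the $k$ heaviest boxes at any time.

\begin{prop}\label{prop:boxes}
Step~1 of Hk-means can be performed deterministically in time
$(q\kappa)^{O(1)}N\log N$.
\end{prop}
\begin{proof}
Order the groups of each continuous feature from left to right, and those of
each categorical feature arbitrarily. A \emph{cut} separates the first $i$
groups of one feature from its other groups. There are at most $d(\kappa-1)$
cuts. The \emph{gap} of a categorical cut is $\sqrt2$. The gap of a continuous
cut is the distance between the midpoints of the convex hulls of groups $i$ and
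$i+1$.

Start with one active box containing all rows, and process the cuts in
nonincreasing order of gap. Split every active box by the current cut, compute
the masses of the pieces, and discard pieces of mass zero. Keep the $k$ heaviest
pieces active (all of them, if there are fewer), and retire the others. The
output consists of the retired boxes and the boxes active at the end. There are
at most $kd\kappa$ of these, and we compute at most $2kd\kappa$ masses. The time
bound follows from Section~\ref{sec:joins} and Lemma~\ref{lem:groups}.

\emph{The mass retired at one cut.} Obtain $\tilde x$ from $x$ by moving each
continuous coordinate to the midpoint of its group. Since $p\le2$,
Lemma~\ref{lem:groups} gives $\E\norm{x-\tilde x}^p\le2^{-p}d\kappa\,\opt$ for
$x\sim\Pn$. Minkowski's inequality and $d\kappa\ge4$ then give
\[
 \E\dist(\tilde x,C^*)^p\le d\kappa\,\opt .
\]
Consider a cut with gap $g$. Any two of the current pieces are separated by a
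processed cut, so their images under $x\mapsto\tilde x$ are at least $g$ apart.
Hence at most $k$ of these images come closer than $g/2$ to $C^*$. The other
pieces have total mass at most $(2/g)^pd\kappa\,\opt$. Because we keep the $k$
heaviest pieces, the same bound holds for the mass retired at this cut.

\emph{The diameters.} We have $\Delta_B^p\le\sum_j(\diam B_j)^p$, and each $B_j$
is a union of consecutive groups. We bound the sum of the terms
$\Pn(B)(\diam B_j)^p$ in two cases.

For a single group $I$ of feature $j$, the output boxes with $B_j=I$ have total
mass at most $\Pn_j(I)$. So the terms in which $B_j$ is a single group sum to at
most $4d\kappa\,\opt$. This covers all terms of the boxes active at the end.

Now let $B$ be retired at a cut with gap $g$, and let $B_j$ contain several
groups. The cuts between these groups are unprocessed, so their gaps are at most
$g$. For a categorical feature, $\diam B_j=\sqrt2\le g$. For a continuous
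feature, half the diameter of a group is at most either adjacent gap, so
$\diam B_j\le(\kappa-1)g+2g\le2\kappa g$. The terms of this kind from one cut
therefore sum to at most
\[
 d\,(2\kappa g)^p\cdot(2/g)^pd\kappa\,\opt\le16d^2\kappa^3\opt .
\]
Summing over the cuts gives
$\sum_B\Pn(B)\Delta_B^p\le(4d\kappa+16d^3\kappa^4)\opt\le\Gamma\,\opt$.
\end{proof}

\subsection{Query structure}

Let $*$ denote convolution. If $\sigma$ is a signed measure and $\mu$ is a
probability measure, then $\sigma*\mu$ is an average of translates of $\sigma$.
Since $K$ is translation invariant, $\norm{\sigma*\mu}_K\le\norm\sigma_K$. The
identity $\mu_1*\mu_2-\nu_1*\nu_2=(\mu_1-\nu_1)*\mu_2+\nu_1*(\mu_2-\nu_2)$ and
the triangle inequality now give, for $0\le w\le1$,
\begin{align}
 \norm{\mu_1*\mu_2-\nu_1*\nu_2}_K
   &\le\norm{\mu_1-\nu_1}_K+\norm{\mu_2-\nu_2}_K,\label{eq:conv}\\
 \norm{w(\mu_1-\nu_1)+(1-w)(\mu_2-\nu_2)}_K
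   &\le\max_i\norm{\mu_i-\nu_i}_K.\label{eq:union}
\end{align}

\begin{prop}\label{prop:tree}
For a box $B$ of positive mass, a $(\Delta_B,\eta)$-summary of $\Pn$ conditioned
on $B$ with at most
$s=\lceil2r^2(1+\lceil\log_2N\rceil)^2\tau^{-2}\rceil$ atoms can be computed
deterministically in time $N(qs)^{O(1)}$.
\end{prop}
\begin{proof}
Delete the tuples inconsistent with $B$, and then those that take part in no
row~\cite{yan}. If $\Delta_B=0$, return any row. Otherwise use the kernel with
parameters $\Delta_B$ and $\eta$ throughout.

Root the join tree, and assign each feature to one relation containing it. For a
tuple $u$, let $x(u)\in\R^D$ hold the encoded features assigned to its relation,
with zeros elsewhere. The point of a row is the sum of $x(u)$ over its tuples.

Let $R$ be a relation and $a$ a value of the attributes it shares with its
parent; at the root, $a$ is empty. Let $\mu_{R,a}$ be the distribution of this
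sum over the rows of the join of the subtree of $R$ that agree with $a$, drawn
in proportion to multiplicity. Once a tuple of $R$ is fixed, the subtrees of its
children $R_1,\dots,R_c$ are independent. Therefore
\begin{equation}\label{eq:rec}
 \mu_{R,a}=\sum_{u\in R\text{ agreeing with }a}
 w_u\;\delta_{x(u)}*\mu_{R_1,u_1}*\dots*\mu_{R_c,u_c}.
\end{equation}
Here $u_i$ is the restriction of $u$ to the attributes shared with $R_i$, and
$w_u$ is proportional to the total multiplicity of the subtree rows that use
$u$. The counting algorithm of Section~\ref{sec:joins} supplies these weights
exactly.

Evaluate \eqref{eq:rec} from the leaves up, using the approximations already
computed for the children. Perform the convolutions one at a time, and perform
each mixture as a balanced binary tree of two-term mixtures. After every
operation, reduce the result to at most $s$ atoms by Lemma~\ref{lem:herd}. By
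induction, each computed measure is supported inside the support of the exact
measure it replaces.

Let $E(R)$ be the largest error in $\norm\cdot_K$ among the approximations of
the measures $\mu_{R,a}$. By \eqref{eq:conv} and \eqref{eq:union},
\[
 E(R)\le\sum_{i=1}^cE(R_i)+\bigl(c+\lceil\log_2N\rceil\bigr)\sqrt{2/s}.
\]
The error at the root is thus at most
$r(1+\lceil\log_2N\rceil)\sqrt{2/s}\le\tau$. There are at most $rN$ convolutions
and at most $rN$ two-term mixtures, each producing at most $s^2$ atoms. Since
$h,t,\log_2N\le s$, the time bound follows.
\end{proof}

\subsection{Runtime analysis}

\begin{thm}\label{thm:time}
On every acyclic join, Hk-means computes the coreset of
Theorem~\ref{thm:approx} deterministically in time
\[
 N\cdot\bigl(qk\Lambda\log(nN)\bigr)^{O(1)},\qquad\text{where}\quad
 \Lambda\le\min\bigl\{\eps^{-D},\ (k/\eps)^{O(\eps^{-2}\log(1/\eps))}\bigr\}.
\]
For an unweighted database and fixed $\eps$, this is
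$N(q\log N)^{O(1)}k^{O_\eps(1)}$.
\end{thm}
\begin{proof}
Step~1 is covered by Proposition~\ref{prop:boxes}. In Step~2 we have
$1/\eta=10\Gamma/\theta\le(d\kappa/\eps)^{O(1)}$. By \eqref{eq:tau}, the number
$s$ in Proposition~\ref{prop:tree} is at most $(qk\Lambda\log(nN))^{O(1)}$. That
proposition is applied to at most $kd\kappa$ boxes. Step~3 applies
Proposition~\ref{prop:shrink} to a measure with at most $kd\kappa s$ atoms. The
last statement uses $\log n\le r\log N$.
\end{proof}

\section{Dependence on the accuracy}\label{sec:limit}

When $D$ is unbounded, the exponent of $k$ in Theorem~\ref{thm:time} depends on
$\eps$. A fully polynomial construction would have the following consequence,
already for Cartesian products and the usual coreset property.

\begin{prop}
Suppose that $\eps$-coresets for $k$-means on acyclic joins can be computed
deterministically in time polynomial in the input size, $k$ and $1/\eps$. Then,
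in the same model of computation, the fraction of assignments satisfying a DNF
formula can be approximated deterministically within $\pm\xi$ in time polynomial
in the size of the formula and $1/\xi$.
\end{prop}
\begin{proof}
Let the formula have $v$ variables and $k-1$ terms, none of them contradictory.
The set $\{-1,1\}^v\times\{0\}^v$ is the join of $2v$ unary relations, and its
rows represent the assignments. For a term with $w_i$ literals, define a
centroid $c_i$ as follows. Its first $v$ coordinates are the signs of the
literals, with zeros for absent variables. Its last $v$ coordinates are $w_i$
ones followed by zeros. If a row $x$ falsifies $f$ literals of the term, then
$\norm{x-c_i}^2=(v-w_i)+4f+w_i=v+4f$. Add the centroid $(0,\dots,0,2)$, whose
squared distance from every row is $v+4$. The resulting set $C$ has
\[
 L(\Pn,C)=v+4\Pr[\text{the formula is false}].
\]
Evaluating $C$ on a coreset with $\eps=\xi/(v+4)$ gives the required estimate.
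\end{proof}

We know of no such algorithm for DNF counting; see~\cite{gmr} for background on
this derandomization problem.

\section{Conclusion}

For every fixed $\eps$, clustering an acyclic join reduces deterministically, in
polynomial time and with a loss of only $1+\eps$, to clustering
$k^{O_\eps(1)}$ of its rows. This removes both the constant-factor loss and the
exponential grid of Rk-means. Proposition~\ref{prop:tree} uses nothing about
clustering, so it may also serve other objectives that are controlled by a
translation-invariant kernel. We have not optimized the exponents, and reducing
them enough for practical use remains to be done.

\begin{thebibliography}{99}

\bibitem{faq} M.~Abo Khamis, H.~Q. Ngo and A.~Rudra.
FAQ: questions asked frequently. PODS 2016.

\bibitem{arya} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala and
V.~Pandit. Local search heuristics for $k$-median and facility location
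problems. \emph{SIAM J. Comput.} 33, 2004.

\bibitem{uniform} V.~Braverman, V.~Cohen-Addad, S.~H.-C. Jiang, R.~Krauthgamer,
C.~Schwiegelshohn, M.~B. Toftrup and X.~Wu.
The power of uniform sampling for coresets. FOCS 2022. arXiv:2209.01901.

\bibitem{cyhd} J.~Chen, Q.~Yang, R.~Huang and H.~Ding.
Coresets for relational data and the applications. NeurIPS 2022.
arXiv:2210.04249.

\bibitem{chen} K.~Chen. On coresets for $k$-median and $k$-means clustering in
metric and Euclidean spaces and their applications.
\emph{SIAM J. Comput.} 39, 2009.

\bibitem{herding} Y.~Chen, M.~Welling and A.~Smola.
Super-samples from kernel herding. UAI 2010.

\bibitem{cgs} S.~Claici, A.~Genevay and J.~Solomon.
Wasserstein measure coresets. arXiv:1805.07412.

\bibitem{css} V.~Cohen-Addad, D.~Saulpic and C.~Schwiegelshohn.
Deterministic clustering in high dimensional spaces: sketches and approximation.
FOCS 2023. arXiv:2310.04076.

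\bibitem{rk} R.~Curtin, B.~Moseley, H.~Q. Ngo, X.~Nguyen, D.~Olteanu and
M.~Schleich. Rk-means: fast clustering for relational data. AISTATS 2020.
arXiv:1910.04939.

\bibitem{lsh} M.~Datar, N.~Immorlica, P.~Indyk and V.~Mirrokni.
Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG 2004.

\bibitem{es24} A.~Esmailpour and S.~Sintos.
Improved approximation algorithms for relational clustering.
\emph{Proc. ACM Manag. Data}, 2024. arXiv:2409.18498.

\bibitem{es26} A.~Esmailpour and S.~Sintos.
Faster relational algorithms using geometric data structures.
arXiv:2603.11402, 2026.

\bibitem{fss} D.~Feldman, M.~Schmidt and C.~Sohler.
Turning big data into tiny data: constant-size coresets for $k$-means, PCA, and
projective clustering. \emph{SIAM J. Comput.} 49, 2020.

\bibitem{fs} G.~Frahling and C.~Sohler.
Coresets in dynamic geometric data streams. STOC 2005.

\bibitem{gmr} P.~Gopalan, R.~Meka and O.~Reingold.
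DNF sparsification and a faster deterministic counting algorithm.
\emph{Comput. Complexity} 22, 2013.

\bibitem{hk} S.~Har-Peled and A.~Kushal.
Smaller coresets for $k$-median and $k$-means clustering.
\emph{Discrete Comput. Geom.} 37, 2007.

\bibitem{hm} S.~Har-Peled and S.~Mazumdar.
On coresets for $k$-means and $k$-median clustering. STOC 2004.

\bibitem{it} P.~Indyk and N.~Thaper. Fast image retrieval via embeddings.
Workshop on Statistical and Computational Theories of Vision, 2003.

\bibitem{mmr} K.~Makarychev, Y.~Makarychev and I.~Razenshteyn.
Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians
clustering. STOC 2019.

\bibitem{mp} R.~R. Mettu and C.~G. Plaxton. The online median problem.
\emph{SIAM J. Comput.} 32, 2003.

\bibitem{mpsw} B.~Moseley, K.~Pruhs, A.~Samadian and Y.~Wang.
Relational algorithms for $k$-means clustering. ICALP 2021. arXiv:2008.00358.

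\bibitem{dual} M.~Prabhu, C.~Schwiegelshohn, S.~Shyam and E.~Waingarten.
Coresets for capacitated clustering via dual concentration.
arXiv:2611.09600, 2026.

\bibitem{rr} A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines. NIPS 2007.

\bibitem{vg} T.~Vayer and R.~Gribonval. Controlling Wasserstein distances by
kernel norms with application to compressive statistical learning.
\emph{J. Mach. Learn. Res.} 24, 2023.

\bibitem{wain} M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\bibitem{yan} M.~Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.

\end{thebibliography}
\end{document}
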